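# The complexity of saturated implementations for epistemic synthesis

Claude

*Autonomous unpublished manuscript*

## Abstract

An ordered epistemic protocol specification divides the knowledge conditions of a protocol into $k$ levels, to be synthesized in turn. Huang and van der Meyden [SYNT 2015] implement such specifications using approximations of the final system. They show that the most precise approximation is coNP-hard to model check, and select two weaker ones as the best tractable candidates.

This paper shows that synthesis need not pay for that hardness. Call an implementation *saturated* if it enables every knowledge test that is safe given its choices at earlier levels. Such an implementation uses all the knowledge that any approximation scheme, tractable or not, could certify from those choices. For fixed $k$ and explicitly represented environments, one can be computed in polynomial time. No polynomial-time scheme has this guarantee unless P = NP.

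We then bound further improvement. With $n_j$ tests at level $j$, deterministic black-box synthesis of a saturated implementation takes exactly $\prod_j(n_j+1)-1$ model checker calls in the worst case. When $k$ is part of the input, the problem is hard for Sink-of-Verifiable-Line, and finding a set of concrete protocols that can replace the approximation is PLS-complete. If the order is replaced by any relation containing a cycle, existence becomes NP-complete.

## 1 Introduction

In a *knowledge-based program* [7], the tests that guard an agent's actions are formulas of the logic of knowledge. An implementation must replace each test by an equivalent predicate of the agent's observation. The equivalence has to hold in the system that the implementation itself generates, and because of this circularity it is NP-hard to decide whether an implementation exists. *Sound local proposition specifications* [6] ask only that the predicate imply the knowledge condition. These can always be implemented by making every predicate false, so the problem becomes that of finding predicates which are true reasonably often.

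Huang and van der Meyden [10] address this problem by ordering the conditions into levels. Each level is evaluated in an *approximation*, a system containing the behaviours of all protocols consistent with the levels already fixed. The most precise choice, denoted $\mathcal I_{ii,ir,sc}$, contains just these behaviours, but is coNP-hard to model check. Among the nine schemes they study, they identify two, $\mathcal I^\top$ and $\mathcal I_{pi,pr,sc}$, as the best that can be checked in PTIME. It is natural to infer that efficient synthesis must forgo some of the knowledge available in $\mathcal I_{ii,ir,sc}$.

Our first contribution is to show that it need not. Call a test *safe* if its condition holds however the current and later levels are filled in. A scheme enables *only* safe tests. We ask instead for a sound implementation that enables *all* safe tests, and perhaps others, and call this *saturated*. Recognizing safe tests is coNP-hard. Nevertheless, for a fixed number of levels and an explicit environment, a saturated implementation can be found in polynomial time, by model checking concrete protocols only (Theorem 1). One can also find in polynomial time a *closed sample*: a small set of protocols that can take the place of $\mathcal I_{ii,ir,sc}$ in the level-by-level construction (Theorem 2). By contrast, unless P = NP, every polynomial-time scheme returns the all-false implementation on infinitely many inputs where every test is safe (Proposition 3).

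Our second contribution is a set of lower bounds that limit this improvement. The hardness results need only one agent and conditions of the form $K\neg p$.

- **The guarantee.** For positive conditions, a saturated implementation either equals the output of a given scheme or strictly contains it at the first level where they differ. Containing the output of $\mathcal I_{ii,ir,sc}$ at *every* level is NP-hard to achieve with two levels (Proposition 4). Saturation extends from orders to all acyclic relations, but any cycle makes existence NP-complete (Theorem 3).
- **The number of calls.** Our algorithm is exactly optimal among deterministic algorithms that access the environment only by model checking concrete protocols (Theorem 4). For a fixed number of levels of equal size, randomization saves at most a polylogarithmic factor (Theorem 7).
- **The number of levels.** When this is part of the input, finding a closed sample is PLS-complete (Theorem 5). Finding any saturated implementation is hard for Sink-of-Verifiable-Line, and so is intractable under cryptographic assumptions (Theorem 6).

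Section 2 sets out the model. Section 3 introduces saturation and Section 4 introduces samples. Section 5 examines the strength of the guarantee, and Section 6 the cost of attaining it. Sections 7 and 8 cover related work and open questions.

## 2 A Model for Ordered Specifications

We use the setting of [10]. An *environment* $E$ has a finite set of states labelled by propositions, a set of initial states, a serial transition relation labelled by joint actions, and an observation function $O_i$ for each agent $i$. Each observation is definable by a formula local to the agent. Throughout, environments are given by listing their states and transitions.

A *protocol template* for agent $i$ is a loop
$$\mathbf{do}\ \ \phi_1\to a_1\ \ []\ \cdots\ []\ \ \phi_r\to a_r\ \ \mathbf{od}$$
whose guards are boolean combinations of propositions local to $i$ and *template variables* belonging to $i$. At each step the agent performs some action whose guard is true, or skips if there is none. A *substitution* $\theta$ assigns to each variable a local formula or, equivalently, a set of observations of its agent. Running the templates $\mathtt P$ under $\theta$ from the initial states gives a system of runs $\mathcal I(E,\mathtt P\theta)$.

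The logic CTLK extends CTL with operators $K_i$. We write $\mathcal I,o\models K_i\phi$ if $\phi$ holds at all points of $\mathcal I$ where $i$ observes $o$. This is vacuously true if there are no such points.

An *ordered specification* consists of templates, a CTLK formula $\kappa(x)=K_i\phi$ for each variable $x$ of each agent $i$, and a partition of the variables into nonempty *levels* $X_1,\ldots,X_k$. A substitution is an *implementation* if the system it generates satisfies $AG(\theta(x)\Rightarrow\kappa(x))$ for all $x$. The corresponding knowledge-based program has $\Leftrightarrow$ in place of $\Rightarrow$. The specification is *positive* if universal path quantifiers and knowledge operators occur only positively in the formulas $\kappa(x)$, with existential path quantifiers read as negated universal ones.

A *test* is a pair $(x,o)$, where $o$ is an observation of the agent to which $x$ belongs. Let $T$ be the set of tests and $T_j$ the set of those with $x\in X_j$. Put
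$$n_j=|T_j|,\qquad N=|T|,\qquad M=\prod_{j=1}^k(n_j+1).$$
We identify a substitution with the set $A\subseteq T$ of tests it makes true, and write $\mathcal I(A)$ for its system. We write $A_j$ for $A\cap T_j$, and use $A_{<j}$, $A_{\le j}$, $A_{>j}$ and $A_{\ge j}$ similarly. The *rank* of $A$ is the vector $(|A_1|,\ldots,|A_k|)$. There are $M$ ranks, which we order lexicographically.

The tests *refuted* by $A$ are
$$F(A)=\{(x,o)\in T\mid \mathcal I(A),o\not\models\kappa(x)\}.$$
This set is computable in polynomial time by CTLK model checking. We count one evaluation of $F$ as one *call*. The set $A$ is an implementation iff $A\cap F(A)=\emptyset$. It implements the knowledge-based program iff $A=T\setminus F(A)$, up to its values at observations that do not occur in $\mathcal I(A)$.

An *approximation scheme* assigns a system to each partial substitution. The system shrinks as the substitution is extended, and is isomorphic to $\mathcal I(A)$ at a total substitution $A$. For a positive specification, the *output* $C$ of the scheme is defined level by level: $C_j$ consists of the tests in $T_j$ whose conditions hold in the system assigned to $C_{<j}$.

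Define the tests that are *safe* at level $j$ of $A$ by
$$\mathit{Safe}_j(A)=\{t\in T_j\mid t\notin F(B)\text{ for all }B\subseteq T\text{ with }B_{<j}=A_{<j}\}.$$
This set depends only on $A_{<j}$. Positive formulas remain true on passing to a subsystem [10, Lemma 1], so the output of any scheme satisfies
$$C_j\subseteq \mathit{Safe}_j(C)\qquad(1\le j\le k).\tag{1}$$
This is the only property of general schemes that we use.

The scheme $\mathcal I_{ii,ir,sc}$ takes the disjoint union of the systems $\mathcal I(B)$ over all completions $B$ of the partial substitution, with knowledge ranging across the summands. It attains equality in (1) when knowledge operators are not nested. The scheme $\mathcal I_{pi,pr,sc}$ lets the values of the unassigned variables depend on the whole history of states. The scheme $\mathcal I^\top$ permits at each step any action enabled by some values of these variables.

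## 3 Saturated Implementations

We reverse the inclusion (1). A set $A\subseteq T$ is *saturated* if
$$A\cap F(A)=\emptyset\qquad\text{and}\qquad \mathit{Safe}_j(A)\subseteq A_j\quad(1\le j\le k).$$
Intuitively, a saturated implementation has a reason for each test it turns off. Some concrete protocol makes the same choices at all earlier levels, and in that protocol the agent lacks the knowledge in question.

**Proposition 1.** *For a positive specification, let $A$ be saturated and let $C$ be the output of any approximation scheme. Then either $A=C$, or $C_j\subsetneq A_j$ at the first level $j$ where they differ.*

*Proof.* If $A_{<j}=C_{<j}$, then $C_j\subseteq\mathit{Safe}_j(C)=\mathit{Safe}_j(A)\subseteq A_j$. ∎

Thus, in the order of priority chosen by the programmer, a saturated implementation is at least as permissive as the output of every scheme, including the coNP-hard ones. It can be found without deciding which tests are safe.

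**Theorem 1.** *Every ordered specification, positive or not, has a saturated implementation in every environment. One can be found with at most $M-1$ calls, and hence in polynomial time for each fixed $k$.*

*Proof.* Start with $A=T$ and repeat the following steps.

1. If $A=\emptyset$, return $A$.
2. Compute $F(A)$. If $A\cap F(A)=\emptyset$, return $A$.
3. Let $j$ be least with $A_j\cap F(A)\neq\emptyset$, and replace $A$ by
$$A'=A_{<j}\ \cup\ (A_j\setminus F(A))\ \cup\ T_{>j}.$$

We claim that $\mathit{Safe}_l(A)\subseteq A_l$ holds for all $l$ throughout. It holds initially. Step 3 changes neither side for $l<j$, and makes the inclusion trivial for $l>j$. At level $j$, each test removed is refuted by $A$. Since $A_{<j}=A'_{<j}$, that test is not in $\mathit{Safe}_j(A')$. This proves the claim. Any set returned is an implementation, and is therefore saturated.

Step 3 strictly decreases the rank, and no call is made at rank $(0,\ldots,0)$. So there are at most $M-1$ calls, and $M\le (N+1)^k$. ∎

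**Example 1.** In the picnic problem of [10], Alice and Bob each bring cheese if they know that there will be wine, and bring wine otherwise. The knowledge-based program has no implementation. Put Alice's variable first. Our first candidate has both bringing cheese, which refutes both tests at the start state. Step 3 turns off Alice's test and keeps Bob's. The second call confirms that this protocol, with wine from Alice and cheese from Bob, is an implementation. □

**Example 2.** The following is a version of the absent-minded driver [15]. One agent has a single observation, the template $\mathbf{do}\ x\to a\ []\ \neg x\to b\ \mathbf{od}$, and the condition $\kappa(x)=K\neg\mathit{bad}$. The initial state is $s_0$, and
$$s_0\xrightarrow{a}s_1,\qquad s_0\xrightarrow{b}s_2,\qquad s_1\xrightarrow{a}s_2,\qquad s_1\xrightarrow{b}s_3.$$
All other transitions are self-loops, and $\mathit{bad}$ holds only at $s_3$. No concrete protocol reaches $s_3$, so the only saturated implementation makes $x$ true. Both $\mathcal I^\top$ and $\mathcal I_{pi,pr,sc}$ allow $a$ followed by $b$, and so make $x$ false. □

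## 4 Approximation by samples

The construction of [10] also explains its output. It gives a decreasing chain of systems, ending in the implementation, such that each predicate is *equivalent* to its knowledge condition in the appropriate member of the chain. We can keep this feature by applying the construction to a few well-chosen protocols.

A *sample* is a nonempty family $\Theta$ of subsets of $T$. Its *outcome* $A$ and the families $\Theta_0,\ldots,\Theta_k$ are defined by $\Theta_0=\Theta$ and
$$A_j=T_j\setminus\bigcup_{B\in\Theta_{j-1}}F(B),\qquad \Theta_j=\{A_{\le j}\cup B_{>j}\mid B\in\Theta\}.$$
Thus the members of the sample supply values for the levels not yet synthesized. The sample is *closed* if $\Theta_j\subseteq\Theta$ for all $j$. For example, the exponentially large sample of all subsets of $T$ is closed, and its outcome satisfies $A_j=\mathit{Safe}_j(A)$.

**Proposition 2.** *If $\Theta$ is closed, with outcome $A$, then $\Theta_0\supseteq\Theta_1\supseteq\cdots\supseteq\Theta_k=\{A\}$ and $A$ is saturated.*

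*Proof.* Any $B\in\Theta_j$ lies in $\Theta$ and equals $A_{<j}\cup B_{\ge j}$, so it lies in $\Theta_{j-1}$. Hence $A\in\Theta_{j-1}$ for every $j$, which gives $A_j\cap F(A)=\emptyset$. Each test in $T_j\setminus A_j$ is refuted by a member of $\Theta_{j-1}$, so it is not safe. ∎

Suppose that the specification is positive and has no nested knowledge operators, and let $\mathcal I_j$ be the disjoint union of the systems $\mathcal I(B)$ for $B\in\Theta_j$. For a closed sample we get $\mathcal I_0\supseteq\cdots\supseteq\mathcal I_k\cong\mathcal I(A)$, and the predicates at level $j$ are equivalent to their conditions in $\mathcal I_{j-1}$. This is a chain of the kind used in [10, Proposition 1]. Each of its members is a *subsystem* of the one that $\mathcal I_{ii,ir,sc}$ assigns to the same partial substitution.

Write $\overline\Theta$ for $\Theta_0\cup\cdots\cup\Theta_k$.

**Lemma 1.** *Let $\Theta$ be a sample with outcome $A$.*

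1. *The outcome of any sample $\Theta'\supseteq\Theta$ is either $A$ or a set of smaller rank.*
2. *If $\overline\Theta$ has outcome $A$, then $\overline\Theta$ is closed.*
3. *In polynomial time one can find a sample $\mathit{prune}(\Theta)\subseteq\Theta$ with outcome $A$ and at most $N$ members.*

*Proof.* (1) Suppose that the outcome $A'$ of $\Theta'$ first differs from $A$ at level $j$. Then $\Theta_{j-1}\subseteq\Theta'_{j-1}$, so $A'_j\subsetneq A_j$.

(2) A member of $\overline\Theta$ has the form $A_{\le l}\cup B_{>l}$ with $B\in\Theta$. Overwriting its first $j$ levels with those of $A$ gives a member of $\Theta_{\max(j,l)}$.

(3) For each $j$ and each $t\in T_j\setminus A$, retain one $B\in\Theta$ with $t\in F(A_{<j}\cup B_{\ge j})$. If $A=T$, retain one arbitrary member. By induction on $j$, the retained members remove exactly the same tests at level $j$ as $\Theta$ does. ∎

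**Theorem 2.** *There is always a closed sample with at most $(k+1)N$ members. For each fixed $k$, one can be found in polynomial time.*

*Proof.* Start with $\Theta=\{T\}$. If $\overline\Theta$ and $\Theta$ have the same outcome, return $\overline\Theta$. Otherwise replace $\Theta$ by $\mathit{prune}(\overline\Theta)$ and repeat. By Lemma 1, we always have $|\Theta|\le N$, each replacement lowers the rank of the outcome, and the sample returned is closed. There are at most $M$ rounds, each taking polynomial time. ∎

## 5 The strength of the guarantee

Our lower bounds use one family of specifications. Let $\mathcal S_k$ have a single agent and levels $X_j=\{x_j\}$ for $1\le j\le k$. Its template has the $2k$ clauses
$$x_j\to a_j,\qquad \neg x_j\to b_j,$$
and $\kappa(x_j)=K\neg\mathit{bad}_j$. Write $[n]$ for $\{1,\ldots,n\}$. When the set of observations is $[n]$, we identify $T$ with $[k]\times[n]$, and regard its subsets as truth assignments.

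**Lemma 2.** *Given $k$, $n$, and a boolean formula $\gamma_t$ over $T=[k]\times[n]$ for each $t\in T$, one can construct in polynomial time an environment for $\mathcal S_k$ in which*
$$F(B)=\{t\in T\mid B\models\gamma_t\}\qquad\text{for all }B\subseteq T.$$
*Moreover, every observation occurs in every system $\mathcal I(B)$.*

*Proof.* Formulas are built from $\wedge,\vee,\neg$ and constants. Left-to-right evaluation turns $\gamma_t$ into a deterministic acyclic branching program, with one node for each variable occurrence, an accepting sink and a rejecting sink. The states of the environment are the nodes of these programs, taken disjointly, and the initial states are their start nodes.

A node that reads $(j,o)$ has observation $o$. At this node, action $a_j$ follows the true edge and $b_j$ follows the false edge. Both sinks of the program for $\gamma_{(j,o)}$ have observation $o$, and the accepting sink is labelled $\mathit{bad}_j$. All remaining transitions are self-loops. We add a proposition naming each observation.

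Under $B$, the reachable states of each program are exactly those on its computation path on input $B$. This path ends at a sink, so all observations occur. A state with observation $o$ and label $\mathit{bad}_j$ is reachable iff $B\models\gamma_{(j,o)}$. ∎

We also apply the lemma to levels of unequal size, by padding with tests that occur in no formula and are never refuted. The saturated sets are then the original ones together with all the padding.

We first show that no efficient scheme could have delivered Theorem 1.

**Proposition 3.** *Suppose that the output of an approximation scheme for $\mathcal S_1$ is computable in polynomial time. Unless P = NP, there are infinitely many environments in which this output is $\emptyset$, although $T$ is the only saturated set and the only implementation of the knowledge-based program.*

*Proof.* Given a formula $\gamma$ over $T=T_1$, apply Lemma 2 with $\gamma_t=\gamma$ for all $t$. If $\gamma$ is satisfiable, no test is safe, and the output is $\emptyset$ by (1). If $\gamma$ is unsatisfiable, $F$ is constantly empty, so $T$ has the two stated properties. If the output were nonempty for all but finitely many unsatisfiable $\gamma$, satisfiability would be in P. ∎

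Next we consider two ways in which one might strengthen the guarantee. With one level, Proposition 1 says that a saturated implementation contains the output of $\mathcal I_{ii,ir,sc}$. With more levels the comparison is lexicographic, and containment is no longer tractable.

**Proposition 4.** *For $\mathcal S_2$, it is NP-hard to find an implementation that contains the output of $\mathcal I_{ii,ir,sc}$.*

*Proof.* Let $\gamma$ be a formula over a set $Y$. Take $T_1=Y\cup\{u\}$ and $T_2=\{v\}$, with $\gamma_u=\gamma$, $\gamma_v=u$, and $\gamma_y=\mathbf{false}$ for $y\in Y$. The output of the scheme contains $u$ if $\gamma$ is unsatisfiable, and contains $v$ otherwise. No implementation contains both $u$ and $v$. So an implementation containing the output contains $u$ iff $\gamma$ is unsatisfiable. ∎

Alternatively, one might let a variable take account of more than the earlier levels. Let $R$ be any binary relation on the template variables. An implementation $A$ is *$R$-saturated* if each test $(x,o)\notin A$ is refuted by some $B$ that agrees with $A$ on all variables $y$ with $y\mathrel Rx$. When $R$ is the strict order of the levels, this is saturation. When $R$ is the universal relation, it says that $A=T\setminus F(A)$. So enlarging $R$ moves us towards the knowledge-based program. The next result shows where tractability ends.

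**Theorem 3.** *Fix a relation $R$ on variables $x_1,\ldots,x_k$.*

1. *If $R$ is acyclic, every specification with these variables has an $R$-saturated implementation in every environment, and one can be found in polynomial time.*
2. *If $R$ has a cycle, possibly a loop, it is NP-complete to decide whether $\mathcal S_k$ has an $R$-saturated implementation in a given environment.*

*Proof.* For (1), apply Theorem 1 with a linear order extending $R$.

For (2), membership in NP follows by guessing $A$ and a refuting set for each omitted test. For hardness, rename the variables so that $x_1\mathrel Rx_2\mathrel R\cdots\mathrel Rx_c\mathrel Rx_1$. Given a formula $\gamma$ in $n-1$ variables, apply Lemma 2 with
$$
\gamma_{(j,o)}=\begin{cases}
\neg(c,o)& j=1,\ o<n,\\
(c,n)\wedge\neg\gamma\big((c,1),\ldots,(c,n-1)\big)& j=1,\ o=n,\\
\neg(j-1,o)&1<j\le c,\\
\mathbf{false}&j>c.
\end{cases}
$$
Each $\gamma_{(j,o)}$ reads only tests of variables $y$ with $y\mathrel Rx_j$. Hence $A$ is $R$-saturated iff $A=T\setminus F(A)$. This equation says that all tests with $j>c$ are in $A$, that $x_1,\ldots,x_c$ are assigned the same set $Z\subseteq[n]$, and that
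$$n\in Z\iff\big(n\notin Z\ \text{ or }\ Z\cap[n-1]\models\gamma\big).$$
The last condition holds iff $n\in Z$ and $Z\cap[n-1]\models\gamma$. So a solution exists iff $\gamma$ is satisfiable. ∎

In particular, adding even one pair to a strict linear order on the variables makes the problem NP-complete.

## 6 Complexity in the number of levels

The algorithms above take time exponential in $k$. We now show that this dependence is necessary for black-box algorithms and give evidence that no algorithm runs in time polynomial in $k$.

### 6.1 The exact number of calls

A *black-box algorithm* is given the levels $T_1,\ldots,T_k$ and an oracle for an arbitrary map $F:2^T\to2^T$, and must return a saturated set. When the levels have equal size, Lemma 2 realizes every such map in an environment for $\mathcal S_k$. That environment may be large, so the following result concerns the number of calls, not running time.

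**Theorem 4.** *For all $n_1,\ldots,n_k\ge1$, the optimal worst-case number of calls of a deterministic black-box algorithm is exactly $\prod_j(n_j+1)-1$.*

*Proof.* Theorem 1 gives the upper bound. For the lower bound, we may assume that no query is repeated.

We define adversaries $\mathcal A_j$ for $j=k+1,\ldots,1$. Adversary $\mathcal A_j$ receives distinct queries $B\subseteq T_{\ge j}$. On each, it either answers with a subset of $T_{\ge j}$, or *concedes* and stops. Call an answered query $B$ *settled* if

- the answer to $B$ is disjoint from $B$, and
- for each $l\ge j$, every test in $T_l\setminus B$ occurs in the answer to some query that agrees with $B$ on levels $j,\ldots,l-1$.

Put $M_j=\prod_{l\ge j}(n_l+1)$. We show that $\mathcal A_j$ does not concede before its $M_j$-th query, and that no query it answers is ever settled.

Adversary $\mathcal A_{k+1}$ concedes on its first query, and so has both properties.

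For $j\le k$, adversary $\mathcal A_j$ keeps a separate copy of $\mathcal A_{j+1}$ for each $Y\subseteq T_j$. It also fixes a one-element subset $R_Y$ of each nonempty $Y$, and puts $R_\emptyset=\emptyset$. On a query $B$, let $Y=B_j$. If the copy for $Y$ has already conceded, $\mathcal A_j$ answers $R_Y$. Otherwise it passes $B_{>j}$ to that copy and proceeds as follows.

- If the copy answers, $\mathcal A_j$ gives the same answer.
- If the copy concedes and is the $(n_j+1)$-th copy to do so, $\mathcal A_j$ concedes.
- If the copy concedes and is among the first $n_j$ to do so, $\mathcal A_j$ answers $R_Y$.

A concession requires at least $(n_j+1)M_{j+1}=M_j$ queries. Now consider any moment before $\mathcal A_j$ concedes, and an answered query $B$ with $B_j=Y$.

Suppose first that $B$ was answered by the copy for $Y$. Among the queries with first level $Y$, only those answered by this copy have tests from $T_{>j}$ in their answers. So if $B$ were settled, $B_{>j}$ would be settled for the copy, contrary to the induction hypothesis.

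Suppose instead that $B$ was answered with $R_Y$, on or after the copy's concession. If $Y\ne\emptyset$, the answer meets $B$. If $Y=\emptyset$, then at most $n_j-1$ copies with nonempty index have conceded, so some test in $T_j=T_j\setminus B$ occurs in no answer. In either case $B$ is not settled. This completes the induction.

Finally, run an algorithm that makes at most $M-2$ calls against $\mathcal A_1$, and then query its output if it has not done so. All these queries are answered. Define $F$ by the answers given, and put $F(B)=\emptyset$ for every other $B$. For this $F$, a queried set is saturated only if it is settled. So the output is not saturated. ∎

### 6.2 Closed samples

We now allow algorithms to inspect the environment, and make the specification part of the input.

Recall that PLS [11] consists of the search problems that reduce in polynomial time to finding a local optimum, where feasibility, an initial solution, costs and neighbours are polynomial-time computable. The following problem, ITER, is PLS-complete [14]. The input is a circuit $G:\{0,1\}^m\to\{0,1\}^m$. A word $u$ is *active* if $G(u)>u$ lexicographically, and $0^m$ is assumed active. The task is to find an active $u$ such that $G(u)$ is not active.

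**Theorem 5.** *Given an ordered specification and an environment, finding a closed sample with at most $(k+1)N$ members is PLS-complete. Hardness holds for the specifications $\mathcal S_k$, with $k$ part of the input, and environments with one observation.*

*Proof.* For membership, take the feasible solutions to be the samples with at most $N$ members. The cost of $\Theta$ is the rank of its outcome, read as a mixed-radix integer, and its only neighbour is $\mathit{prune}(\overline\Theta)$. By Lemma 1, $\overline\Theta$ is closed whenever $\Theta$ is a local minimum.

For hardness, take an instance $G$ of ITER. Every level will contain one test. The first $m$ tests are $t_1,\ldots,t_m$. A set $B$ determines a word $u(B)$, whose $j$-th bit is 1 iff $t_j\notin B$.

Build a circuit of fan-in at most two, with inputs $t_1,\ldots,t_m$, in two parts. The first part computes $G(u)$ at gates $z_1,\ldots,z_m$. The second part takes only these gates as inputs, and computes whether the word they hold is active. The remaining tests are the gates of this circuit, in topological order. Write $z(B)$ for the word given by the membership of $z_1,\ldots,z_m$ in $B$.

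For a gate $g$, let $h_g$ be the formula that applies the operation of $g$ to the tests naming its inputs. Let $\mathit{act}$ be the formula saying that $g\Leftrightarrow h_g$ for all gates of the second part, and that its output gate is true. Then $B\models\mathit{act}$ implies that $z(B)$ is active. Apply Lemma 2 with
$$\gamma_g=\neg h_g,\qquad \gamma_{t_j}=\mathit{act}\ \wedge\ z_j\ \wedge\ \bigwedge_{i<j}(z_i\Leftrightarrow\neg t_i).$$

Let $\Theta$ be a closed sample with outcome $A$. Put $u=u(A)$ and
$$Z=\{z(B)\mid B\in\Theta,\ B\models\mathit{act}\}.$$
Overwriting any of the first $m$ levels of $B$ changes neither $z(B)$ nor the truth of $\mathit{act}$. So $u_j=1$ iff some word in $Z$ begins with $u_1\cdots u_{j-1}1$. It follows that $u=\max(Z\cup\{0^m\})$, and in particular $u$ is active.

Each $h_g$ reads only levels before that of $g$, so $g\in A$ iff $A\models h_g$. Thus $A$ gives every gate its correct value, and $z(A)=G(u)$. By closure, $A\in\Theta$. If $G(u)$ were active, it would therefore lie in $Z$, which is impossible because $G(u)>u$. So $u$ solves the instance. ∎

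By Proposition 2, finding a saturated implementation also reduces to a PLS problem. Hence neither problem is NP-hard unless NP = coNP [11].

### 6.3 Arbitrary saturated implementations

The last proof relies on the same sample being used at every level. It leaves open whether some other method could find saturated implementations quickly. To address this, we construct instances in which every saturated set records the end of a long computation.

Fix $b\ge2$, put $D=b^k-1$, and let $w_0,\ldots,w_D\in\{0,1\}^m$. Take $T_j=\{j\}\times[b-1]\times[m]$. We view level $j$ as $b-1$ *registers*. In a set $B$, register $(j,d)$ holds the word whose $i$-th bit is 1 iff $(j,d,i)\in B$.

Decode $B$ as follows. Put $\tau_0=0$. For $j=1,\ldots,k$:

- give register $(j,d)$ the *address* $\tau_{j-1}+d\,b^{k-j}$, and call a register with address $r$ *valid* if it holds $w_r$;
- let $d_j$ be the largest $d$ for which $(j,d)$ is valid, or 0 if there is none;
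- put $\tau_j=\tau_{j-1}+d_j\,b^{k-j}$.

The addresses at level $j$ depend only on $B_{<j}$. Write $\tau(B)=\tau_k$, the number with base-$b$ digits $d_1\cdots d_k$. It is either 0 or the address of a valid register.

If $\tau(B)=D$, put $F(B)=\emptyset$. Otherwise let $j$ be greatest with $d_j<b-1$. Register $(j,d_j+1)$ then has address $\tau(B)+1$, and we put
$$F(B)=\{(j,d_j+1,i)\mid\text{bit $i$ of }w_{\tau(B)+1}\text{ is }0\}.\tag{2}$$

**Lemma 3.** *If $A$ is saturated for this map $F$, then $\tau(A)=D$. In particular, register $(k,b-1)$ of $A$ holds $w_D$.*

*Proof.* Suppose that $\tau(A)<D$. Let $(j,d)$, with $d=d_j+1$, be the register in (2), and let $w=w_{\tau(A)+1}$.

If bit $i$ of $w$ is 0, then $(j,d,i)\in F(A)$, so $(j,d,i)\notin A$.

Suppose that bit $i$ of $w$ is 1. Every $B$ with $B_{<j}=A_{<j}$ gives $(j,d)$ the same address as $A$ does, and (2) refutes only tests at zero bits of the word addressed. So $(j,d,i)$ is safe, and belongs to $A$.

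Hence $(j,d)$ is valid in $A$, contradicting the maximality of $d_j$. ∎

Lemma 2 accepts formulas. At the cost of one further level, we can use circuits.

**Lemma 4.** *Given levels $T_1,\ldots,T_k$ and a circuit computing a map $F:2^T\to2^T$, one can construct in polynomial time an environment for $\mathcal S_{k+1}$ in which every saturated set restricts on $T$ to a set saturated for $F$.*

*Proof.* Let $g_1,\ldots,g_s$ be the gates, of fan-in at most two and in topological order, and let $g(t)$ be the output gate for $t\in T$. Add a last level whose tests are these gates. With $h_g$ as in Theorem 5, put $\mathit{ok}_r=\bigwedge_{q\le r}(g_q\Leftrightarrow h_{g_q})$. Apply Lemma 2 with
$$\gamma_{g_r}=\mathit{ok}_{r-1}\wedge\neg h_{g_r},\qquad \gamma_t=\mathit{ok}_s\wedge g(t)\quad(t\in T),$$
and call the resulting map $F'$. Then $F'(B)\cap T\subseteq F(B\cap T)$ for all $B$, with equality if $B\models\mathit{ok}_s$.

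Let $A'$ be saturated for $F'$, let $A=A'\cap T$, and let $v_r$ be the value of $g_r$ on input $A$. We show by induction that $A'\models\mathit{ok}_r$. Assume $A'\models\mathit{ok}_{r-1}$. Every $B$ with $B\cap T=A$ and $B\models\mathit{ok}_{r-1}$ gives $h_{g_r}$ the value $v_r$. If $v_r=0$, then $A'$ refutes $g_r$, so $g_r\notin A'$. If $v_r=1$, then $g_r$ is safe, so $g_r\in A'$. Either way $A'\models\mathit{ok}_r$.

Thus $F(A)=F'(A')\cap T$, which is disjoint from $A$. Moreover, each $t\in T_j\setminus A$ lies in $F'(B)$ for some $B$ that agrees with $A'$ below level $j$, and then $t\in F(B\cap T)$. So $A$ is saturated for $F$. ∎

An instance of *Sink-of-Verifiable-Line* (SVL) consists of circuits $G$ and $V$, a word $w_0$, and a length $L\ge1$ written in binary. It is promised that, for $0\le r\le L$, we have $V(w,r)=1$ iff $w=G^r(w_0)$. The task is to find $G^L(w_0)$. This problem has no polynomial-time algorithm if subexponentially secure indistinguishability obfuscation and injective one-way functions exist [3].

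**Theorem 6.**

1. *SVL reduces in polynomial time to finding a saturated implementation of $\mathcal S_k$, with $k$ part of the input.*
2. *There is an absolute constant $c$ such that the following holds for all fixed $k,e\ge1$. If saturated implementations of $\mathcal S_{k+1}$ can be found in time $O(|E|^e)$, then SVL instances of size $\ell$ and length $L$ can be solved in time $O(L^{ce/k}\ell^{ce})$.*

*Proof.* Choose $b$ and $k$ with $b^k>L$, and put $w_r=G^{\min(r,L)}(w_0)$. A set $B$ can be decoded with one evaluation of $V$ for each register. The word $w_{\tau(B)}$ is either $w_0$ or the content of a valid register, so $w_{\tau(B)+1}$ costs at most one evaluation of $G$. Hence a circuit for (2) can be built in time polynomial in $k$, $b$ and $\ell$.

Lemma 4 then gives an environment in time $O((kb\ell)^c)$, for an absolute constant $c$. By Lemma 3, any saturated implementation in this environment reveals $w_D=G^L(w_0)$.

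For (1), take $b=2$ and $k=\lceil\log_2(L+1)\rceil$. For (2), take $b=\lceil(L+1)^{1/k}\rceil$. ∎

So the degree of the polynomial in Theorem 1 must grow linearly with $k$, unless SVL can be solved in time $L^{\varepsilon}\mathrm{poly}(\ell)$ for every $\varepsilon>0$. The same construction gives an unconditional bound for randomized black-box algorithms.

**Theorem 7.** *Fix $k$, and let every level have $n$ tests. A randomized black-box algorithm that succeeds with probability at least $2/3$ for every $F$ makes $\Omega((n/\log n)^k)$ calls in the worst case.*

*Proof.* For large $n$, put $m=\lceil(k+2)\log_2n\rceil$ and $b=\lfloor n/m\rfloor+1$. Use (2) with independent uniformly random words, and pad each level to size $n$. Suppose that the algorithm makes fewer than $D=b^k-1$ calls. Fix its random bits and treat its output as one more query, so that there are at most $D$ queries.

Consider a simulated run in which the $r$-th query is decoded with all registers of address at least $r$ declared invalid. The decoded value is then at most $r-1$, so the answer uses only $w_1,\ldots,w_r$. By induction, the $r$-th query and the addresses of its registers depend only on $w_1,\ldots,w_{r-1}$. Each of its registers with address at least $r$ therefore holds the word addressed with probability $2^{-m}$.

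The probability that this happens for some register of some query is at most $Dkb\,2^{-m}\le k/n$. If it never happens, the simulated run is the real run. The output $A$ then has $\tau(A)<D$, and is not saturated by Lemma 3. Averaging over the random bits, there is an $F$ on which the algorithm succeeds with probability at most $k/n<2/3$. ∎

## 7 Related Work

The closest work is that of Huang and van der Meyden [10], from which we take ordered specifications, approximation schemes, and the use of explicit-state PTIME as a measure of tractability. Our results are consistent with their coNP-hardness theorem, since our algorithms never decide truth in an intractable approximation.

Several other methods iterate over candidate interpretations of a knowledge-based program. De Haan, Hesselink and Renardel de Lavalette [5] iterate the non-monotone interpretation operator. Knapp, Mühlberger and Reus [12] obtain a monotone operator from a must/cannot analysis. Its fixed point bounds the possible implementations, but may leave guards undecided. Al-Bataineh and van der Meyden [2] use counterexamples from a model checker to help a user revise candidate predicates. We are not aware of an earlier polynomial-time method that guarantees saturation.

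The techniques have precedents elsewhere. With one level, Theorem 1 is the candidate elimination loop of Houdini [9]. Growing a sample from failed candidates follows the pattern of counterexample-guided synthesis [16]. Revising tentative answers to NP queries under a lexicographic measure is the idea behind the connection between $\mathrm P^{\mathrm{NP}}$ computations and PLS in bounded arithmetic [4], and the lexicographic maximum in Theorem 5 comes from the same circle of ideas. In particular, a substitution with a witness for each omitted test resembles a *precomputation* in the sense of Kołodziejczyk and Thapen [13].

The SVL problem goes back to Abbott, Kane and Valiant [1]. The registers of Lemma 3 are related to the checkpoints used in [1, 3], and to the recursive embedding of a line in a cube by Fearnley, Gordon, Mehta and Savani [8].

## 8 Conclusion

For a fixed number of levels and explicit environments, the hardness of the most precise approximation does not prevent efficient synthesis from using all the knowledge that it certifies. The guarantee extends to every acyclic relation between variables and, unless P = NP, to no other. Its deterministic black-box cost is exactly $\prod_j(n_j+1)-1$ calls.

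What is given up is uniqueness. A specification may have several saturated implementations, and a test may be sound only because of the choices made at its own or later levels.

Two questions remain open. First, finding a saturated implementation is SVL-hard and reduces to PLS, but we do not know whether it is PLS-hard. Second, each call in Theorem 1 is ordinary CTLK model checking and can be performed symbolically, but the number of calls is bounded in terms of the number of observations. This can be exponential in a symbolic description, and it would be useful to identify protocols for which few calls suffice.
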